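# Optimal rates for a constant coefficient in nonlinear ordinary differential equation models with a hidden fractional Brownian coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies the estimation of a scalar constant $\beta$ in a system of $K\ge2$ ordinary differential equations that also contains an unobserved time-varying coefficient $\eta$. All states are measured at $n$ times, with errors of finite Fisher information. We let $\eta$ be a fractional Brownian motion with known Hurst index $H$. The vector field is assumed to be smooth, to satisfy growth conditions, and to have its first $K$ derivatives in $\eta$ linearly independent. We prove that no estimator of $\beta$ converges faster than
$$n^{-1/2+(1-H)^{m-1}/(2H+3)},$$
where $m\le K$ is a geometric index that equals $K$ unless a certain determinant vanishes identically. A faster rate is impossible even at almost every fixed pair $(\beta,\eta)$. For $H\ge1/2$ we construct an estimator that attains this rate in probability over $\eta$ and the errors. It requires Gaussian errors of known covariance, an equally spaced design and two further nondegeneracy conditions. For a Brownian coefficient and $m=K=2,3,4,\ldots$, the optimal rates are thus $n^{-3/8},n^{-7/16},n^{-15/32},\ldots$.

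## 1. Introduction

Ordinary differential equation (ODE) models in biology and physics often contain a constant of scientific interest together with a coefficient that drifts over time. We write such a model as
$$X'(t)=F\{t,X(t),\beta,\eta(t)\},\qquad t\in[0,1],\qquad X(0)=X_0. \tag{1.1}$$
Here $X(t)\in\mathbb R^K$, the function $F$ and the initial value $X_0$ are known, $\beta$ lies in a nondegenerate compact interval $\mathcal B$, and $\eta$ is real valued. The data are noisy measurements of $X$.

When $\eta$ is absent, root-$n$ estimation of $\beta$ is well understood [Qi and Zhao (2010), Gugushvili and Klaassen (2012), Brunel, Clairon and d'Alché-Buc (2014)]. For time-varying coefficients, Chen and Wu (2008) and Lian (2009) analyzed two-step estimators, and Martinelli (2022) studied identifiability. Schötz and Siebel (2024) gave lower bounds for estimating an unknown vector field.

Xue, Miao and Wu (2010) treated (1.1) by sieve least squares. Their Theorem 4.3 states, under regularity conditions, that the estimator of $\beta$ is root-$n$ normal if $K\ge2$, the solver step is small enough, and $\eta$ has Hölder index $\varrho>1/2$. They observed that their argument fails for $K=1$. This leads us to ask how the best attainable rate depends on $K$.

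We study this question in a setting favorable to the statistician. The ODE can be solved exactly, and $\eta$ is drawn from a completely known law, that of fractional Brownian motion. Brownian coefficients are used in epidemic models [Dureau, Kalogeropoulos and Baguelin (2013)], and for $H>1/2$ the paths lie in the Hölder classes just mentioned. For systems that are nondegenerately nonlinear in $\eta$, we show that the root-$n$ rate is unattainable for every $K$. Under the additional conditions of Section 4 we find the exact rate. When $m=K$, each further state multiplies the gap between its exponent and $1/2$ by $1-H$.

For $H=1/2$, the pair $(X,\eta)$ is a degenerate diffusion. Ditlevsen and Samson (2019) and Gloter and Yoshida (2020) estimate parameters in the smooth coordinates of such diffusions, and Gloter and Gobet (2008) treat integrated diffusions. Their theory has no measurement error, and the nondegeneracy condition of Gloter and Yoshida would force $K=1$ in (1.1). With measurement error, Gloter and Jacod (2001) found the rate $n^{-1/4}$ for a diffusion coefficient. Our case $K=2$ is related to estimating an integrated squared derivative [Bickel and Ritov (1988)]. We know of no earlier determination of the optimal rate in the present model.

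Section 2 defines the index $m$ and gives two examples. Section 3 contains the lower bounds, and Section 4 the estimator that attains them. Section 5 discusses the limits of the results. All proofs are in the Appendix.

## 2. Identifiability and the osculation index

Write the arguments of $F$ as $(t,x,b,y)$, and let $F_\beta=\partial F/\partial b$ and $g_k=\partial^kF/\partial y^k$. For fixed $(t,x,b)$, the possible velocities form the curve $y\mapsto F(t,x,b,y)$ in $\mathbb R^K$. We consider systems in which $g_1,\ldots,g_K$ are everywhere linearly independent. Let $e_1,\ldots,e_K$ be the dual basis, so that $e_k^Tg_l=1_{\{k=l\}}$ for $k,l\le K$.

**Definition 1.** The *osculation index* $m$ is the largest $k$ for which $e_k^TF_\beta$ is not identically zero.

Thus $m$ is the order of the smallest osculating space of the velocity curve that always contains $F_\beta$. In particular, $m=K$ unless $\det(g_1,\ldots,g_{K-1},F_\beta)\equiv0$.

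**Definition 2.** A map $\Gamma=(\Gamma_1,\Gamma_2)$ of $(t,x,v,y_0)\in[0,1]\times\mathbb R^K\times\mathbb R^K\times\mathbb R$ is a *local inverse* of $F$ if
$$\Gamma\{t,x,F(t,x,b,y),y_0\}=(b,y)\qquad\text{whenever } b\in\mathcal B,\ |y-y_0|\le1 .$$

If a local inverse exists, then $X$ determines $(\beta,\eta)$ among continuous paths with $\eta(0)=0$. Indeed, two paths that produce the same $X$ and agree at one time must agree near that time, and they must share the same $\beta$.

**Example 1.** Let
$$X_1'=\eta,\quad X_2'=\eta^2,\quad\ldots,\quad X_{K-1}'=\eta^{K-1},\quad X_K'=\eta^K+\beta. \tag{2.1}$$
Then $\det(g_1,\ldots,g_K)=\prod_{k\le K}k!$ and $F_\beta=g_K/K!$, so $m=K$. A local inverse is $\Gamma=(v_K-v_1^K,v_1)$.

**Example 2.** A particle moves in the plane with speed $\beta\in\mathcal B\subset(0,\infty)$ and heading $\eta$:
$$X'=\beta(\cos\eta,\sin\eta)^T. \tag{2.2}$$
For Brownian $\eta$ this is the active Brownian particle without translational diffusion. Here $\det(g_1,g_2)=b^2$ and $F_\beta=-g_2/b$, so $m=2$. Let $\pi$ be a smooth, compactly supported map that gives polar coordinates on the sector $\{b(\cos y,\sin y)^T:b\in\mathcal B,|y|\le1\}$. A local inverse is obtained by rotating $v$ through $-y_0$, applying $\pi$, and adding $y_0$ to the angle.

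## 3. Lower bounds

### 3.1. Measurement model

We observe
$$Y_i=X(t_i)+\varepsilon_i,\qquad i=1,\ldots,n. \tag{3.1}$$
The coefficient $\eta$ is a centered Gaussian process with $\eta(0)=0$ and $E\{\eta(t)-\eta(s)\}^2=|t-s|^{2H}$, where $H\in(0,1)$ is known. Its law on $C[0,1]$ is denoted by $\nu_H$. A known scale and a known smooth trend can be absorbed into $F$.

Let $P_{\beta,\eta}$ be the law of the data for a fixed path, and let $P_\beta=\int P_{\beta,\eta}\,\nu_H(d\eta)$. Estimators may be randomized. Define
$$r_n=n^{-1/2+(1-H)^{m-1}/(2H+3)},\qquad \frac1{h_k}=2\big\lceil n^{(1-H)^{k-1}/(2H+3)}\big\rceil,\quad 1\le k\le K.$$
Then $h_1\le\cdots\le h_K$, and
$$h_1^{2H+3}\asymp n^{-1},\qquad h_{k+1}\asymp h_k^{1-H},\qquad r_n\asymp(\sqrt n\,h_m)^{-1}. \tag{3.2}$$

### 3.2. Asymptotic results

Call a function *tame* if it is infinitely differentiable and it and each of its partial derivatives grow at most polynomially. We make the following assumptions.

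- **A1.** $F$ is tame and $F_x$ is bounded.
- **A2.** The determinant $\det(g_1,\ldots,g_K)$ has no zeros, its reciprocal grows at most polynomially, and $m\ge2$.
- **A3.** The errors are i.i.d. and independent of $\eta$. They have a $C^1$ density $f_\varepsilon$ with $\int_{f_\varepsilon>0}|\nabla f_\varepsilon|^2/f_\varepsilon<\infty$.
- **A4.** The design points in $[0,1]$ are deterministic, or they are observed random variables that are independent of $\eta$ and the errors and whose law is free of $\beta$.

Assumption A1 gives a unique solution of (1.1), and A2 makes each $e_k$ tame. Both examples satisfy A1 and A2. Assumption A3 allows Gaussian errors as well as suitable bounded ones.

**Theorem 3.1.** *Let $0<H<1$ and assume A1–A4. There is a constant $C$ such that, for all $n$ and all $\beta,\beta'\in\mathcal B$,*
$$\sup_{\mathcal E}|P_\beta(\mathcal E)-P_{\beta'}(\mathcal E)|\le C|\beta-\beta'|/r_n .$$
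*Consequently, there is $c>0$ such that, for every interior point $\beta_0$ of $\mathcal B$ and all large $n$,*
$$\inf_{\hat\beta_n}\ \max_{\beta\in\{\beta_0,\,\beta_0+2cr_n\}}P_\beta(|\hat\beta_n-\beta|\ge cr_n)\ge1/4 .$$

The next theorem treats $\eta$ as a fixed function.

**Theorem 3.2.** *Under the same assumptions, let $\hat\beta_n$ be any sequence of estimators. The set of pairs $(\beta,\eta)$ for which $\hat\beta_n-\beta=o_p(r_n)$ under $P_{\beta,\eta}$ is null for the product of Lebesgue measure and $\nu_H$.*

The exponent can be explained informally as follows. In the linearized equation, a perturbation $a$ of $\eta$ changes the velocity by $ag_1$. If $a$ has amplitude $1/h_1$ and oscillates on the scale $h_1$, it moves $X$ by only $O(1)$. Now correlate $a$ with the increments of $\eta$. The product $ag_1$ then acquires a local mean of order $h_1^{H-1}\asymp1/h_2$ in the direction $g_2$. This mean can itself be made to oscillate on the scale $h_2$, which produces the direction $g_3$, and so on. After $m-1$ steps the perturbation imitates a change of order $1/h_m$ in $\beta$. Multiplying by the noise level $n^{-1/2}$ gives $r_n$.

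Three ingredients of the proof have precedents. Scores were represented by Malliavin integration by parts in Gobet (2001). Hairer and Mattingly (2011) transfer a variation approximately to the driving noise by a nonadapted control, using the roughness of that noise to reach new directions. Successive fast oscillations are a standard device in control theory [Agrachev and Sarychev (2005)]. Our contribution is the construction on the scales (3.2), which Section 4 shows to be optimal.

**Remark 1.** If $1/2<\varrho<H$, almost every path has Hölder index $\varrho$. Since $n^{-1/2}=o(r_n)$, the root-$n$ conclusion of Theorem 4.3 in Xue, Miao and Wu (2010) cannot hold throughout that Hölder class under A1–A4, whatever the estimator or step size. We do not claim that all of their hypotheses hold here. Their information condition differentiates $X(t)$ with respect to the single value $\eta(t)$, whereas the solution of (1.1) depends on the whole past of $\eta$.

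## 4. An estimator with the optimal rate

### 4.1. Assumptions and estimator

The following additional assumptions are used.

- **B1.** $e_m^TF_\beta\ne0$ at $(0,X_0,b,0)$ for every $b\in\mathcal B$.
- **B2.** $F$ has a tame local inverse $\Gamma$ with $\partial_v\Gamma_2$ bounded.
- **B3.** $t_i=i/n$, and the errors are i.i.d. $N(0,\Sigma)$, independent of $\eta$, with $\Sigma$ known and positive definite.

Both examples satisfy B1 and B2, and B3 implies A3 and A4.

Put $h=h_1$ and $u=h^{H+1/2}$. Fix a smooth probability density $\kappa$ supported in $[1/4,3/4]$, and let $\kappa_j(t)=h^{-1}\kappa(t/h-j+1)$ for $1\le j\le1/h$. Let $Y^o(t)$ and $Y^e(t)$ be the observations at the odd-indexed and even-indexed design points nearest to $t$.

*Step 1: local inversion.* Let $\bar t_j=\int t\kappa_j$, $\hat X_j=\int\kappa_jY^o$ and $\hat V_j=-\int\kappa_j'Y^o$. Define recursively
$$(\hat b_j,\hat y_j)=\Gamma(\bar t_j,\hat X_j,\hat V_j,y_j^0),$$
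where $y_1^0=0$ and, for $j\ge2$, $y_j^0$ is $\hat y_{j-1}$ truncated to $[-n,n]$. The contribution $N_j$ of the errors to $\hat V_j$ has a known covariance matrix $\Sigma_j=O(n^{-1}h^{-3})=O(h^{2H})$. Let $\hat\gamma_j$ be the row vector $\partial_v\Gamma_2$ at the same arguments, and let $\hat\sigma_j^2=\hat\gamma_j\Sigma_j\hat\gamma_j^T$.

*Step 2: equalizing the noise.* Choose $\tau=C_0h^H$ with $C_0$ so large that $\sup|\partial_v\Gamma_2|^2\,\|\Sigma_j\|\le\tau^2/2$ for all $j$ and $n$. With independent standard normal variables $\zeta_j$, set
$$W_0=h\sum_j\hat b_j+u\zeta_0,\qquad W_j=\hat y_j+(\tau^2-\hat\sigma_j^2)^{1/2}\zeta_j .$$
Let $\check\beta$ be the point of $\mathcal B$ nearest to $W_0$. This randomization plays the role of Le Cam's discretization of a preliminary estimator.

*Step 3: a reference trajectory.* Consider the working model
$$W_j=\int\kappa_j\eta+\tau\zeta_j^*,\qquad 1\le j\le 1/h, \tag{4.1}$$
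where the $\zeta_j^*$ are i.i.d. standard normal and independent of $\eta$. Let $\mu(t)$ and $s^2(t)$ be the conditional mean and variance of $\eta(t)$ given these $W_j$ in that model. For a function $\varphi(t,x,b,y)$, let $\langle\varphi\rangle(t,x)$ be the mean of $\varphi(t,x,\check\beta,y)$ over $y\sim N\{\mu(t),s^2(t)\}$. Solve
$$X^{*\prime}=\langle F\rangle(t,X^*),\qquad X^*(0)=X_0,$$
and put $A(t)=\langle F_x\rangle\{t,X^*(t)\}$ and $B(t)=\langle F_\beta\rangle\{t,X^*(t)\}$.

*Step 4: multiscale weights.* Let $\mu_k$ be the piecewise linear interpolant of $\mu$ on the grid of mesh $h_k$. Suppressing $t$, write $\varphi^*(y)=\varphi\{t,X^*(t),\check\beta,y\}$. Define
$$
\begin{aligned}
w_m&=(e_m^TF_\beta)^*(\mu_{m-1})\;e_m^*(\mu_{m-1}),\\
w_k&=w_{k+1}-\sum_{l<k}\{w_{k+1}^Tg_l^*(\mu_{k-1})\}\,e_l^*(\mu_{k-1}),\qquad k=m-1,\ldots,2 .
\end{aligned}\tag{4.2}
$$
Set $w(t)=t(1-t)w_2(t)$ and $p=-(w'+A^Tw)$.

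*Step 5: correction.* The estimator is
$$\hat\beta_n=\check\beta+\frac{\int_0^1p^T(Y^e-X^*)\,dt}{\int_0^1w^TB\,dt}, \tag{4.3}$$
with $\hat\beta_n=\check\beta$ if the denominator vanishes.

Like the estimator of Brunel, Clairon and d'Alché-Buc (2014), (4.3) integrates the ODE against a test function. The recursion (4.2) makes that function nearly orthogonal to $g_1$ along the rough path while keeping its derivative of order $1/h_m$.

### 4.2. Asymptotic properties

**Theorem 4.1.** *Let $1/2\le H<1$ and assume A1, A2 and B1–B3. The estimator (4.3) satisfies*
$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \sup_{\beta\in\mathcal B}P_\beta(|\hat\beta_n-\beta|>Mr_n)=0. \tag{4.4}$$
*Hence $r_n$ is the minimax rate in probability for the family $\{P_\beta\}$.*

For the polynomial system, the restriction on $H$ can be removed.

**Proposition 1.** *For the system (2.1) under B3, and for every $K\ge2$ and $0<H<1$, some estimator satisfies (4.4) with $m=K$.*

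**Remark 2.** For Brownian $\eta$ we have $r_n=n^{-(1-2^{-m})/2}$. In particular, under B3 the optimal rate for the speed of the particle (2.2) is $n^{-3/8}$. No logarithmic factor separates the upper and lower bounds.

## 5. Discussion

In the models considered here, the constant can be an explicit function of the velocity, the law of the nuisance can be known, and numerical error can be absent. Root-$n$ estimation is nevertheless impossible. The loss comes from the roughness of $\eta$ acting through the curvature of $F$ on $m-1$ different time scales.

The results have several limits. Assumption A2 excludes systems that are affine in $\eta$, including the HIV model of Xue, Miao and Wu (2010). The upper bound averages over $\eta$ and is not a worst-case bound over a Hölder ball. For $H<1/2$ it is proved only for (2.1). We have not studied limit distributions, adaptation to $H$, or the numerical error in computing $X^*$.

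## Appendix: Proofs

Throughout, $\|\cdot\|_q$ is the $L^q$ norm of a random variable. Bounds are uniform in $n$, $\beta$, the time arguments and the block indices. We write $U=O_L(\theta)$ if $\|U\|_q\le C_q\theta$ for every finite $q$.

Let $\mathcal H\subset C[0,1]$ be the Cameron–Martin space of $\eta$, let $D$ be the $\mathcal H$-valued Malliavin derivative, and let $\delta$ be its adjoint. We write $U=O_D(\theta)$ if both $U$ and $\|DU\|_{\mathcal H}$ are $O_L(\theta)$. By the inequalities of Hölder and Minkowski, both symbols obey the usual rules for sums, products and integrals. Tame functions preserve $O_L(1)$ and $O_D(1)$.

By A1 and Gronwall's inequality, the solution $X$, its derivative in $\beta$ and its Fréchet derivative in $\eta\in C[0,1]$ are bounded by a polynomial in $\|\eta\|_\infty$. Hence
$$X(t)=O_D(1),\qquad X(t)-X(s)=O_L(|t-s|),\qquad \eta(t)-\eta(s)=O_D(|t-s|^H).$$
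We abbreviate $\varphi[t]=\varphi\{t,X(t),\beta,\eta(t)\}$, and omit $[t]$ when the meaning is clear.

Three standard facts are used. First, for $U\in\mathbb D^{1,2}$ and $a\in\mathbb D^{1,2}(\mathcal H)$,
$$E\langle DU,a\rangle_{\mathcal H}=E\{U\delta(a)\},\qquad E\delta(a)^2\le\|a\|_{1,2}^2:=E\|a\|_{\mathcal H}^2+E\|Da\|_{\mathcal H\otimes\mathcal H}^2 \tag{A.1}$$
[Nualart (2006), Section 1.3]. Second, on any Gaussian space, for $q\ge2$ and $U\in\mathbb D^{1,q}$,
$$\|U-EU\|_q\le C_q\big\|\,\|DU\|\,\big\|_q, \tag{A.2}$$
where $C_q$ depends only on $q$ [Pisier (1986)]. Third, extend functions on $[0,1]$ by zero and let a hat denote the Fourier transform. The spectral representation of $\eta$ gives
$$\operatorname{Var}\int f\eta=c_H\int|\hat f(\xi)|^2|\xi|^{-2H-1}d\xi,\qquad \|a\|_{\mathcal H}^2\le C\int|\hat a(\xi)|^2|\xi|^{2H+1}d\xi . \tag{A.3}$$
Here $f\in L^2$ has integral zero, and $a\in C^2[0,1]$ vanishes together with $a'$ at $0$ and $1$.

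A *block of level $k$* is an interval $[(j-1)h_k,jh_k)\subset[0,1]$. In Lemmas 1 and 2, $\bar f(t)$ denotes the average of $f$ over the block that contains $t$, at the level under discussion.

**Lemma 1.** *For each level $k$ there is a process $\psi_k$ with $C^2$ paths, vanishing with its first two derivatives at the ends of the blocks, such that*
$$\bar\psi_k=0,\qquad\overline{\psi_k\eta}=1,\qquad\psi_k=O_D(h_k^{-H}),\qquad\psi_k''=O_D(h_k^{-H-2}).$$

*Proof.* By (A.3) and Gram–Schmidt orthogonalization, there are $\chi_1,\chi_2,\ldots\in C_c^\infty(0,1)$ with integral zero such that the variables $\int\chi_i\eta$ are i.i.d. $N(0,1)$. Choose $\lambda_i>0$ with $\sum\lambda_i(1+\|\chi_i\|_{C^2})<\infty$. For a block with left end $t_0$, put
$$G_i=h_k^{-H}\int_0^1\chi_i(s)\eta(t_0+h_ks)\,ds,\qquad V=\sum_i\lambda_iG_i^2,$$
$$\psi_k(t_0+h_ks)=h_k^{-H}V^{-1}\sum_i\lambda_iG_i\chi_i(s).$$
By self-similarity and stationarity of increments, the $G_i$ are i.i.d. $N(0,1)$, and so $\|DG_i\|_{\mathcal H}=1$. For every $d$, the variable $V$ exceeds a fixed multiple of a chi-squared variable with $d$ degrees of freedom. It therefore has all negative moments, and $V^{-1}=O_D(1)$. The four assertions now follow from the definition. ∎

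**Lemma 2.** *Under A1 and A2 there is $a\in\mathbb D^{1,2}(\mathcal H)$, depending on $n$ and $\beta$, such that*
$$\|a\|_{1,2}\le C\sqrt n\,h_m,\qquad a(t)=O_L(h_m/h_1),\qquad\int_0^t(F_\beta-ag_1)\,ds=O_L(h_m).$$

*Proof.* Call an $\mathbb R^K$-valued process $f$ *admissible* if $e_l^Tf=O_D(1/h_l)$ for $l=1,\ldots,K$. Call it *negligible* if $\int_0^tf=O_L(1)$. Every $O_D(1/h_K)$ process is admissible, and every $O_L(1)$ process is negligible. If $f=O_L(1/h_k)$, then $f-\bar f$ at level $k$ is negligible, because only an incomplete block contributes to its integral.

Let $\theta_n=h_K^{H^2}$. Write $f\equiv\tilde f$ if $f-\tilde f$ is a negligible process plus $\theta_n$ times an admissible process. This equivalence relation is preserved by addition.

*Step 1: two averaging rules.* Fix a level $k<K$. We claim that, for scalar processes $c$,
$$c=O_D(1/h_{k+1})\quad\Longrightarrow\quad cg_{k+1}\equiv\bar c\,g_{k+1}, \tag{A.4}$$
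$$c=O_D(1/h_k),\ \ \bar c=0\quad\Longrightarrow\quad cg_k\equiv\overline{c\eta}\,g_{k+1}\ \text{ and }\ \overline{c\eta}=O_D(1/h_{k+1}). \tag{A.5}$$
Take $i=1$ in the first case and $i=0$ in the second, so that $c=O_D(h_k^{iH-1})$ by (3.2). Up to a negligible process, we may replace $cg_{k+i}$ by its block average.

Let $s,t$ lie in one block $I$, and put $\Delta=\eta(s)-\eta(t)$. Replacing $(s,X(s))$ by $(t,X(t))$ in $g_{k+i}[s]$ costs $O_L(h_k)$. Taylor's formula in $y$, with integral remainder, then gives
$$\overline{cg_{k+i}}(t)=\sum_{l=k+i}^K\left\{\frac1{h_k}\int_I\frac{c(s)\Delta^{l-k-i}}{(l-k-i)!}\,ds\right\}g_l[t]+O_D\big(h_k^{H(K+1-k)-1}\big)+O_L(1).$$
The coefficient of $g_l[t]$ is $O_D(h_k^{H(l-k)-1})$. By (3.2),
$$h_k^{H(l-k)-1}\asymp\frac1{h_l}\prod_{j=k}^{l-1}\Big(\frac{h_k}{h_j}\Big)^H .$$
The product is at most one. For $l\ge k+2$ it is at most $(h_k/h_{k+1})^H\le C\theta_n$. Taking $l=K$ also shows that the $O_D$ remainder is $O_D(h_k^H/h_K)=O_D(\theta_n/h_K)$.

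Only the terms with $l\le k+1$ therefore survive. For $i=1$ this is $\bar cg_{k+1}$. For $i=0$ and $\bar c=0$, the coefficient of $g_k$ vanishes and that of $g_{k+1}$ equals $\overline{c\eta}$. This proves (A.4) and (A.5).

*Step 2: descent through the levels.* If $c=O_D(1/h_{k+1})$, then $\bar c\psi_k=O_D(1/h_k)$ has block mean zero at level $k$. Lemma 1 and Step 1 give
$$cg_{k+1}\equiv\bar cg_{k+1}\equiv(\bar c\psi_k)g_k .$$
Expand an admissible $f$ as $\sum_l(e_l^Tf)g_l$ and apply this relation for $k=K-1,\ldots,1$. We obtain $f\equiv cg_1$ with $c=O_D(1/h_1)$.

*Step 3: smoothing.* Work at level $1$, and let $a_0=\bar c\,h_1\sum_j\kappa_j$, with the kernels $\kappa_j$ of Section 4.1. Then $c-a_0$ has block mean zero. Put $\tilde c=\overline{(c-a_0)\eta}$. Two applications of (A.5) yield
$$(c-a_0)g_1\equiv\tilde cg_2\equiv(\tilde c\psi_1)g_1 .$$
Hence $f\equiv ag_1$ with $a=a_0+\tilde c\psi_1$. This process has $C^2$ paths, vanishes with $a'$ at $0$ and $1$, and satisfies
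$$a=O_D(h_1^{-1}),\qquad a''=O_D(h_1^{-3}). \tag{A.6}$$

*Step 4: iteration.* We have shown that $f-ag_1$ is a negligible process plus $\theta_nf_1$, with $f_1$ admissible. Apply the same construction to $f_1$, and continue. Since $\theta_n$ decays like a power of $n$, we have $\theta_n^M=O(h_1)$ for a fixed $M$. After $M$ rounds the remaining term is $O_L(1)$, hence negligible. Summing the rounds gives a process $a$ that satisfies (A.6) and for which $f-ag_1$ is negligible.

*Step 5: the norm of $a$.* By (A.3) and $|x|^{2H+1}\le1+x^4$,
$$\|a\|_{\mathcal H}^2\le Ch_1^{-2H-1}\int_0^1(|a|^2+h_1^4|a''|^2)\,dt .$$
The same inequality applies to each coordinate of $Da$ in an orthonormal basis of $\mathcal H$. The series in Lemma 1 converges in $\mathbb D^{1,q}(\mathcal H)$ for every $q$, so $a\in\mathbb D^{1,2}(\mathcal H)$. Then (A.6) gives $\|a\|_{1,2}^2\le Ch_1^{-2H-3}\le Cn$.

Finally, $F_\beta/h_m$ is admissible by the definition of $m$. Apply the construction to it and multiply the result by $h_m$. ∎

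**Lemma 3.** *Assume A1–A4. Let $\phi(\beta,\eta)\in[0,1]$ be a smooth function, with bounded derivatives, of $\beta$ and finitely many values $\eta(s_1),\ldots,\eta(s_d)$. For an event $\mathcal E$, put $M_\beta(\mathcal E)=\int\phi(\beta,\eta)P_{\beta,\eta}(\mathcal E)\,\nu_H(d\eta)$. Then*
$$|\partial_\beta M_\beta(\mathcal E)|\le r_n^{-1}\{C+C_\phi/(\sqrt n\,h_1)\},$$
*where $C$ depends on neither $\phi$ nor $\mathcal E$, and $C_\phi$ does not depend on $\mathcal E$.*

*Proof.* Condition on the design and on any auxiliary randomization. For $x=(x_1,\ldots,x_n)$, let $\Phi(x)$ be the probability that $(x_i+\varepsilon_i)_{i\le n}\in\mathcal E$. By A3, $\Phi$ is $C^1$. Since the location scores of the errors are independent and centered, the Cauchy–Schwarz inequality gives $|\nabla\Phi|\le C$, uniformly in $n$.

Let $\mathbf X=(X(t_i))_{i\le n}$, so that $M_\beta(\mathcal E)=E\{\phi\,\Phi(\mathbf X)\}$. Take $a$ from Lemma 2 and put $z(t)=\partial_\beta X(t)-\langle DX(t),a\rangle_{\mathcal H}$. The variational equations give
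$$z(t)=\int_0^tF_xz\,ds+\int_0^t(F_\beta-ag_1)\,ds,$$
so $z(t)=O_L(h_m)$ by Gronwall's inequality. With $\mathbf z=(z(t_i))_{i\le n}$, the chain rule and (A.1) yield
$$\partial_\beta M_\beta(\mathcal E)=E(\phi\,\nabla\Phi\cdot\mathbf z)+E\{\phi\,\Phi\,\delta(a)\}+E\{\Phi\,(\partial_\beta\phi-\langle D\phi,a\rangle_{\mathcal H})\}.$$
The first two terms are bounded by $C\sqrt n\,h_m$. The variable $\langle D\phi,a\rangle_{\mathcal H}$ is a combination of $a(s_1),\ldots,a(s_d)$ with bounded coefficients, so the third term is bounded by $C_\phi h_m/h_1$. Now use (3.2). ∎

**Proof of Theorem 3.1.** Take $\phi=1$ in Lemma 3, note that $\sqrt n\,h_1\to\infty$, and integrate in $\beta$. This proves the first assertion. For $c=1/(4C)$, the laws at $\beta_0$ and $\beta_0+2cr_n$ differ by at most $1/2$ on every event. The two events $\{|\hat\beta_n-\beta|<cr_n\}$ are disjoint, so the two error probabilities sum to at least $1/2$. ∎

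**Proof of Theorem 3.2.** The set in question is
$$\mathcal S=\{(\beta,\eta):E_{\beta,\eta}(1\wedge|\hat\beta_n-\beta|/r_n)\to0\},$$
which is measurable. Suppose that it has measure $\alpha>0$. Choose $\phi$ as in Lemma 3, vanishing for $\beta$ near the ends of $\mathcal B$, with $\|\phi-1_{\mathcal S}\|_{L^1}<\alpha/4$.

Fix $c>0$ and let $\mathcal E_\beta=\{|\hat\beta_n-\beta|<cr_n\}$. Dominated convergence gives
$$\liminf_n\int M_\beta(\mathcal E_\beta)\,d\beta\ge\frac{3\alpha}4,\qquad\limsup_n\int M_\beta(\mathcal E_\beta^c)\,d\beta\le\frac\alpha4 .$$
On the other hand, $\mathcal E_\beta\subset\mathcal E_{\beta'}^c$ for $\beta'=\beta+2cr_n$. Lemma 3 therefore gives
$$M_\beta(\mathcal E_\beta)\le M_{\beta'}(\mathcal E_{\beta'}^c)+2c\{C+o(1)\}$$
whenever $\beta,\beta'\in\mathcal B$. For large $n$, this covers every $\beta$ in the support of $\phi$. Integration yields $\alpha/2\le2cC|\mathcal B|$, which is false for small $c$. ∎

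We turn to the upper bound. From now on $n$ is large, and $P_\beta$ also denotes the joint law of $\eta$, the errors and $W=(W_0,W_1,\ldots,W_{1/h})$.

**Lemma 4.** *Under the assumptions of Theorem 4.1, there is a law $Q_\beta$ for these variables with the following properties.*

1. *The pair $(\eta,\varepsilon)$ has the same law as under $P_\beta$.*
2. *The model (4.1) holds and $W_0=\beta+u\zeta_0^*$. The variables $\zeta_0^*,\ldots,\zeta_{1/h}^*$ are i.i.d. $N(0,1)$ and independent of $\eta$ and the even-indexed errors.*
3. *The Kullback–Leibler divergence satisfies $\mathrm{KL}(P_\beta\|Q_\beta)\le C$.*

*Proof.* Let $\bar X_j=\int\kappa_jX$, $\bar\eta_j=\int\kappa_j\eta$ and $\bar F_j=F(\bar t_j,\bar X_j,\beta,\bar\eta_j)$. Integration by parts gives $\hat V_j=\int\kappa_jX'+N_j+O_L(1/(nh))$. Expand $F$ about $(\bar t_j,\bar X_j,\bar\eta_j)$. The linear terms integrate to zero against $\kappa_j$, so
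$$\hat V_j=\bar F_j+N_j+O_L(h^{2H}),\qquad\hat X_j=\bar X_j+O_L(h^{H+1}). \tag{A.7}$$

Put $\bar\eta_0=0$ and fix a small $\alpha>0$. Let $\Omega_n$ be the event that, for all $j$,
$$|\bar X_j|+|\bar\eta_j|+|\bar F_j|\le n^\alpha,\qquad|\hat X_j-\bar X_j|+|\hat V_j-\bar F_j|+|\bar\eta_j-\bar\eta_{j-1}|\le n^\alpha h^H .$$
By Markov's inequality, its complement has probability $O(n^{-q})$ for every $q$.

Suppose that $\Omega_n$ occurs and $|y_j^0-\bar\eta_j|\le1$. Then $\Gamma(\bar t_j,\bar X_j,\bar F_j,y_j^0)=(\beta,\bar\eta_j)$, and tameness gives $|\hat y_j-\bar\eta_j|\le Cn^{C\alpha}h^H\le1/2$. Hence $|y_{j+1}^0-\bar\eta_{j+1}|\le1$. By induction this holds for all $j$ on $\Omega_n$.

Because $y_j^0$ is truncated, all moments of $(\hat b_j,\hat y_j)$ grow at most polynomially in $n$. The complement of $\Omega_n$ therefore does not affect our $O_L$ bounds. A first-order expansion now gives $\hat y_j-\bar\eta_j=O_L(h^H)$, and thus $y_j^0-\bar\eta_j=O_L(h^H)$. A second-order expansion and (A.7) give
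$$(\hat b_j,\hat y_j)^T=(\beta,\bar\eta_j)^T+\partial_v\Gamma(\bar t_j,\bar X_j,\bar F_j,\bar\eta_j)N_j+O_L(h^{2H}).$$

Let $\gamma_j$ be the second row of the matrix in this display, and let $\sigma_j^2=\gamma_j\Sigma_j\gamma_j^T$. Then $\hat\sigma_j^2-\sigma_j^2=O_L(h^{3H})$. The matrix depends only on $(\beta,\eta)$. The $N_j$ are independent Gaussian vectors, because they involve disjoint sets of odd-indexed errors. Since $H\ge1/2$, it follows that
$$h\sum_j\hat b_j-\beta=O_L(h^{H+1/2}+h^{2H})=O_L(u).$$

Define $Q_\beta$ by property 1 and by letting the $W_j$, given $(\eta,\varepsilon)$, be independent with
$$W_0\sim N(\beta,u^2),\qquad W_j\sim N(\bar\eta_j+\gamma_jN_j,\ \tau^2-\sigma_j^2).$$
Integrating out the odd-indexed errors gives property 2. Under $P_\beta$ the conditional law of $W$ is also a product of normal laws. For $j\ge1$, both conditional variances lie in $[\tau^2/2,\tau^2]$. The formula for the divergence between normal laws gives
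$$\mathrm{KL}(P_\beta\|Q_\beta)\le C+\frac Ch\Big(\frac{h^{4H}}{\tau^2}+\frac{h^{6H}}{\tau^4}\Big)\le C+Ch^{2H-1},$$
which is bounded. ∎

In what follows, moments are taken under $Q_\beta$, and $\mathcal G=\sigma(W)$. The process $\eta-\mu$ is Gaussian and independent of $\mathcal G$. Comparing $\mu(t)$ with the predictor $W_j$ from the block of $t$ shows that $s(t)\le Ch^H$. Consequently,
$$\mu_k-\eta=O_L(h_k^H),\qquad\mu_k'=O_L(h_k^{H-1})=O_L(1/h_{k+1}),\qquad k<m, \tag{A.8}$$
where derivatives are taken away from the grid points. Gronwall's inequality also gives $X^*=O_L(1)$ and $X^{*\prime}=O_L(1)$.

**Lemma 5.** *Let $\varphi(t,y)$ be a $\mathcal G$-measurable random function that is $C^1$ in $y$. Suppose that each realization of $\varphi$ and $\varphi_y$ has polynomial growth in $y$, uniformly in $t$. Then, for $q\ge2$,*
$$\Big\|\int_0^1\big[\varphi\{t,\eta(t)\}-E(\varphi\{t,\eta(t)\}\mid\mathcal G)\big]dt\Big\|_q\le C_q\,u\Big(\int_0^1\|\varphi_y\{t,\eta(t)\}\|_q^2\,dt\Big)^{1/2}.$$

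*Proof.* We first bound the covariance operator of $\eta-\mu$ on $L^2[0,1]$. Given $f\in L^2$, group the blocks of level $1$ into consecutive pairs. Choose numbers $c_j$ so that $\tilde f=f-\sum c_j\kappa_j$ is orthogonal to $1$ and $t$ on each pair. Each $|c_j|$ is at most a constant times the integral of $|f|$ over its pair. Thus $\sum c_j^2\le Ch\|f\|_{L^2}^2$ and $\|\tilde f\|_{L^2}\le C\|f\|_{L^2}$.

The first two primitives of $\tilde f$ vanish at the ends of every pair, so the second has $L^2$ norm at most $Ch^2\|f\|_{L^2}$. By (A.3) and $|x|^{-2H-1}\le1+x^{-4}$, we get $\operatorname{Var}\int\tilde f\eta\le Ch^{2H+1}\|f\|_{L^2}^2$. Since the conditional mean is the best predictor,
$$\operatorname{Var}\int f(\eta-\mu)\le\operatorname{Var}\Big(\int f\eta-\sum c_jW_j\Big)=\operatorname{Var}\int\tilde f\eta+\tau^2\sum c_j^2\le Cu^2\|f\|_{L^2}^2 .$$

Given $\mathcal G$, regard $\int\varphi\{t,\eta(t)\}dt$ as a functional of $\eta-\mu$. By the last bound, its Malliavin derivative has norm at most $Cu\|\varphi_y(\cdot,\eta)\|_{L^2}$. Apply (A.2) conditionally, and then Minkowski's inequality. ∎

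**Lemma 6.** *The weights (4.2) satisfy*
$$w=O_L(1),\qquad w'=O_L(1/h_m),\qquad w^Tg_1^*(\eta)=O_L(h_1/h_m),\qquad w_2-w_m=O_L(h_{m-1}^H).$$

*Proof.* Let $\omega_l=h_l/h_m$, so that $\omega_m=1$ and $\omega_{l-1}\asymp\omega_lh_{l-1}^H$. Clearly $w_k=O_L(1)$. We show by downward induction on $k=m,\ldots,2$ that $w_k'=O_L(1/h_m)$ and
$$w_k^Tg_l^*(y)=O_L(\omega_{l\vee(k-1)}),\qquad1\le l\le m, \tag{A.9}$$
for every process $y=\eta+O_L(h_{k-1}^H)$.

First,
$$w_k^Tg_l^*(\mu_{k-1})=0\quad(l<k),\qquad w_k^Tg_l^*(\mu_{k-1})=O_L(\omega_l)\quad(k\le l\le m). \tag{A.10}$$
The first relation, and the second for $k=m$, follow from duality of the two bases. For $k<m$ and $l\ge k$, the left side equals $w_{k+1}^Tg_l^*(\mu_{k-1})$, so (A.9) for $k+1$ applies.

Next expand $g_l^*(y)$ about $\mu_{k-1}$, with the remainder at order $m-l$. By (A.8) and (A.10),
$$w_k^Tg_l^*(y)=\sum_{i=l\vee k}^mO_L\big(\omega_ih_{k-1}^{H(i-l)}\big).$$
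For $i\ge k$ we have $\omega_ih_{k-1}^H\le C\omega_{i-1}$. Using this inequality $i-\{l\vee(k-1)\}$ times in the $i$th term proves (A.9).

For the derivative, (A.8) gives $w_m'=O_L(1/h_m)$. For $k<m$, differentiate (4.2). The terms containing $w_{k+1}'$ are $O_L(1/h_m)$. The terms arising from the arguments $t$ and $X^*(t)$ are $O_L(1)$. Each remaining term is a product of $\mu_{k-1}'=O_L(1/h_k)$, an $O_L(1)$ vector, and a factor $w_{k+1}^Tg_l^*(\mu_{k-1})$ with $l\le k$. That factor is $O_L(\omega_k)$ by (A.9) for $k+1$, so the product is $O_L(1/h_m)$. This completes the induction.

The same bound on these factors gives $w_k-w_{k+1}=O_L(\omega_k)=O_L(h_{m-1}^H)$. Finally, take $k=2$, $l=1$ and $y=\eta$ in (A.9). ∎

**Proof of Theorem 4.1.** We first work under $Q_\beta$. Put $Z=X-X^*$ and
$$R=F^*(\eta)-X^{*\prime},\qquad S=F_x^*(\eta)-A,\qquad\tilde S=F_\beta^*(\eta)-B .$$
The last three processes are centered given $\mathcal G$, and $w$ is $\mathcal G$-measurable, so Lemma 5 applies to their weighted integrals. In particular, $\int_s^tR=O_L(u|t-s|^{1/2})$. Since $\check\beta-\beta=O_L(u)$ and $F_x$ is bounded, $|Z'-R|\le C|Z|+O_L(u)$. Gronwall's inequality yields
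$$Z(t)=O_L(u),\qquad Z(t)-Z(s)=O_L(u|t-s|^{1/2}). \tag{A.11}$$

Taylor's formula now gives
$$Z'=R+(A+S)Z+(B+\tilde S)(\beta-\check\beta)+O_L(u^2).$$
By Lemma 5, $\int w^T\tilde S=O_L(u)$. Since $w(0)=w(1)=0$, integration by parts gives
$$\int p^TZ=(\beta-\check\beta)\int w^TB+\int w^TR+\int w^TSZ+O_L(u^2). \tag{A.12}$$

*The term in $R$.* Apply Lemma 5 with $\varphi(t,y)=w^TF^*(y)$, whose derivative in $y$ is $w^Tg_1^*(y)$. By Lemma 6 and (3.2),
$$\int w^TR=O_L(uh_1/h_m)=O_L(r_n).$$

*The term in $SZ$.* Let $Z_i(t)=Z(2^{-i}\lfloor2^it\rfloor)$ for $0\le i\le L$ and $t<1$, where $2^{-L}\asymp h$. Then $Z_0=0$. On each of the $2^i$ dyadic intervals $I$ of length $2^{-i}$, the difference $Z_i-Z_{i-1}$ is constant, and it is $O_L(u2^{-i/2})$ by (A.11). Lemma 5 gives $\int_Iw^TS=O_L(u2^{-i/2})$. Each $i$ therefore contributes $O_L(u^2)$.

Moreover, $S=O_L(h^H)$ and $Z-Z_L=O_L(uh^{1/2})$, so the remainder is also $O_L(u^2)$. Thus $\int w^TSZ=O_L(u^2\log n)$. Because $H\ge1/2$, we have $u^2\le h^{H+3/2}\le Cn^{-1/2}$, and hence $u^2\log n=o(r_n)$.

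*Measurement error.* By Lemma 6, $p=O_L(1/h_m)$. The difference $\int p^T(Y^e-X)$ consists of a discretization error $O_L(1/(nh_m))$ and a noise term. Given $\mathcal G$, the noise term is centered normal with variance at most $Cn^{-1}\int|p|^2$. Both parts are $O_L(r_n)$.

Together with (4.3) and (A.12), these bounds show that, when the denominator is nonzero,
$$(\hat\beta_n-\beta)\int w^TB=O_L(r_n). \tag{A.13}$$

*The denominator.* Lemma 6, (A.8) and (A.11) give
$$\int w^TB=\Lambda(\beta,\eta)+O_L(h_{m-1}^H),\qquad\Lambda(\beta,\eta)=\int_0^1t(1-t)(e_m^TF_\beta)^2[t]\,dt .$$
For every continuous path starting at zero, $\Lambda(\cdot,\eta)$ is continuous on $\mathcal B$, and it is positive by B1. Its minimum is therefore a positive random variable that does not depend on $n$. With (A.13), this proves (4.4) with $Q_\beta$ in place of $P_\beta$.

Finally, applying the data processing inequality to the indicator of an event $\mathcal E$ gives
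$$P_\beta(\mathcal E)\le\frac{\mathrm{KL}(P_\beta\|Q_\beta)+\log2}{\log\{1/Q_\beta(\mathcal E)\}}.$$
By Lemma 4, (4.4) holds under $P_\beta$ as well. Optimality follows from Theorem 3.1. ∎

**Proof of Proposition 1.** Use (4.3) with $\Gamma_2=v_1$, discard $W_0$, and let $\check\beta$ be any fixed point of $\mathcal B$. Since $X_1'=\eta$, we have $\hat y_j=\bar\eta_j+\gamma_jN_j+O_L(1/(nh))$ with $\gamma_j=(1,0,\ldots,0)$, and $\hat\sigma_j=\sigma_j$. The construction in Lemma 4 therefore gives a divergence of order $h^{-1}(nh\tau)^{-2}=o(1)$ for every $H$.

The proofs of Lemmas 5 and 6 use neither $H\ge1/2$ nor the accuracy of $\check\beta$. For (2.1), $A=0$, $B=F_\beta$ is constant, and $Z'=R+B(\beta-\check\beta)$ exactly. Thus (A.12) holds without its last two terms, and (A.13) follows as before. Since $w_m^TB=(K!)^{-2}$, the denominator converges in probability to $(K!)^{-2}/6$. The transfer from $Q_\beta$ to $P_\beta$ is unchanged. ∎

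## References

Agrachev, A. A. and Sarychev, A. V. (2005). Navier–Stokes equations: Controllability by means of low modes forcing. *J. Math. Fluid Mech.* **7** 108–152.

Bickel, P. J. and Ritov, Y. (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā Ser. A* **50** 381–393.

Brunel, N. J.-B., Clairon, Q. and d'Alché-Buc, F. (2014). Parametric estimation of ordinary differential equations with orthogonality conditions. *J. Amer. Statist. Assoc.* **109** 173–185.

Chen, J. and Wu, H. (2008). Efficient local estimation for time-varying coefficients in deterministic dynamic models with applications to HIV-1 dynamics. *J. Amer. Statist. Assoc.* **103** 369–384.

Ditlevsen, S. and Samson, A. (2019). Hypoelliptic diffusions: Filtering and inference from complete and partial observations. *J. R. Stat. Soc. Ser. B* **81** 361–384.

Dureau, J., Kalogeropoulos, K. and Baguelin, M. (2013). Capturing the time-varying drivers of an epidemic using stochastic dynamical systems. *Biostatistics* **14** 541–555.

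Gloter, A. and Gobet, E. (2008). LAMN property for hidden processes: The case of integrated diffusions. *Ann. Inst. Henri Poincaré Probab. Stat.* **44** 104–128.

Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. *ESAIM Probab. Stat.* **5** 225–242.

Gloter, A. and Yoshida, N. (2020). Adaptive and non-adaptive estimation for degenerate diffusion processes. arXiv:2002.10164.

Gobet, E. (2001). Local asymptotic mixed normality property for elliptic diffusion: A Malliavin calculus approach. *Bernoulli* **7** 899–912.

Gugushvili, S. and Klaassen, C. A. J. (2012). $\sqrt n$-consistent parameter estimation for systems of ordinary differential equations: Bypassing numerical integration via smoothing. *Bernoulli* **18** 1061–1098.

Hairer, M. and Mattingly, J. C. (2011). A theory of hypoellipticity and unique ergodicity for semilinear stochastic PDEs. *Electron. J. Probab.* **16** 658–738.

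Lian, H. (2009). Time-varying coefficients estimation in differential equation models with noisy time-varying covariates. arXiv:0910.1027.

Martinelli, A. (2022). Identifiability of nonlinear ODE models with time-varying parameters: The general analytical solution and applications in viral dynamics. arXiv:2211.13507.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics*, 2nd ed. Springer, Berlin.

Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. In *Probability and Analysis. Lecture Notes in Math.* **1206** 167–241. Springer, Berlin.

Qi, X. and Zhao, H. (2010). Asymptotic efficiency and finite-sample properties of the generalized profiling estimation of parameters in ordinary differential equations. *Ann. Statist.* **38** 435–481.

Schötz, C. and Siebel, M. (2024). Lower bounds for nonparametric estimation of ordinary differential equations. arXiv:2407.14993.

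Xue, H., Miao, H. and Wu, H. (2010). Sieve estimation of constant and time-varying coefficients in nonlinear ordinary differential equation models by considering both numerical error and measurement error. *Ann. Statist.* **38** 2351–2387.
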